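# A Short Proof of Best Asymptotic Normality of the Kernel Entropy Estimator under Fisher Information and Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eggermont and LaRiccia proved that, for a smooth univariate density with a finite moment of order $>2$, the negative entropy of a double exponential kernel estimator with a suitable window parameter is within $o(n^{-1/2})$ of the average log-likelihood of the sample, almost surely. We derive their theorem from two elementary exponential moment bounds. The upper bound comes from adding the observations one at a time, and the lower bound from comparison with a fixed density. No maximal inequality, blocking argument, or monotonicity in the window parameter is needed. The proof also removes the logarithmic factor from their rate, requires no smoothness beyond finite Fisher information, and applies to every bounded probability kernel with a finite sixth moment.

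**Index Terms**—Entropy estimation, exponential inequalities, Fisher information, kernel density estimators, sequential prediction.

## I. INTRODUCTION

Consider independent observations $X_1,X_2,\dots$ from a probability density function (pdf) $g$ on the line. Given a pdf $k$ and a window parameter $h>0$, put $k_h(x)=h^{-1}k(x/h)$ and

$$g^{nh}(x)=\frac1n\sum_{i=1}^n k_h(x-X_i). \tag{1.1}$$

The negative entropy $H(g)=\int g\log g$ may be estimated by $H(g^{nh})$. (Integrals without limits are over $\mathbb R$, and $0\log 0=0$.) If $\log g$ could be evaluated at the data, one would use its sample mean instead, so the quantity to study is

$$\varepsilon_{nh}=H(g^{nh})-\frac1n\sum_{i=1}^n\log g(X_i). \tag{1.2}$$

Eggermont and LaRiccia [9, Main Theorem 1] proved the following for the double exponential kernel $k(x)=\frac12e^{-|x|}$. Suppose that $\mathbb E|X_1|^M<\infty$ with $M>\kappa>2$, and that $g$ is twice differentiable with $\int|g'|^2/g$ and $\int|g''|^2/g$ finite. If $h\asymp n^{-\kappa/(3\kappa+2)}$, then for every $s>1$,

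$$\varepsilon_{nh}=O\big(n^{-2\kappa/(3\kappa+2)}(\log n)^s\big)\quad\text{almost surely.} \tag{1.3}$$

This is $o(n^{-1/2})$. Hence $H(g^{nh})$ inherits the central limit theorem and the law of the iterated logarithm from the sample mean in (1.2). The limiting variance $\operatorname{Var}[\log g(X_1)]$ is the best possible, see Levit [13]. The purpose of this note is to give a short, self-contained proof of (1.3).

The proof in [9] splits $\varepsilon_{nh}$ into a Kullback–Leibler divergence and a linear term. It dominates the divergence by two submartingales, bounds the relevant expected values, applies Doob's inequality on dyadic blocks, and removes the blocks by monotonicity in $h$. This takes nine lemmas and uses the Green's function and semigroup-like properties of the kernel. The observation of Manole and Ramdas [14] that convex functionals of the empirical distribution are reverse submartingales could replace the construction of the two submartingales, but it would leave the other steps in place. We know of no other proof of (1.3).

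Among related results, Han, Jiao, Weissman, and Wu [11] determine the worst case risk of $H(g^{nh})$ over Lipschitz balls of compactly supported densities, and Berrett, Samworth, and Yuan [6] prove efficiency of weighted nearest neighbor estimators. The older literature is surveyed by Beirlant, Dudewicz, Györfi, and van der Meulen [5].

Our approach is to treat $\exp(n\varepsilon_{nh})$ as a likelihood ratio. We bound a weighted expectation of this ratio and the expectation of its reciprocal. Markov's inequality then gives summable error probabilities, so that each $n$ can be handled separately, with its own value of $h$.

The ingredients have familiar antecedents. Applying Markov's inequality to a likelihood ratio is standard in universal coding, see Barron [4]. Section III is a kernel version of the classical comparison of empirical entropy with a sequential predictor, as in Krichevsky and Trofimov [12], and our predictor resembles the urn scheme of Blackwell and MacQueen [7]. For finite alphabets, exponential moments of the empirical divergence are studied by Agrawal [1] and Guo and Richardson [10]. Bounding the contribution of a single observation by $\sup k_h$ already occurs in [9, Lemma 7], and both [9] and [11] control the smoothing bias through Fisher information. The comparison function in Section IV majorizes the optimizer in Arimoto's conditional entropy of order two [2], and (4.4) is an elementary relative of the uniform smoothness inequality for $L^4$, see [3]. No result from these papers is used in the proof.

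## II. ASSUMPTIONS AND THEOREMS

Let $Y$ be a random variable with pdf $k$. Of the kernel we require

$$K=\sup_x k(x)<\infty,\qquad \sigma=\big\{\mathbb E(Y+Y^3/3)^2\big\}^{1/2}<\infty. \tag{2.1}$$

The second condition says that $k$ has a finite sixth moment. For the double exponential kernel, $K=\frac12$ and $\sigma=\sqrt{98}$. Of the density we require that, for some $M>0$,

$$\mathbb E|X_1|^M<\infty, \tag{2.2}$$

and that $g$ be locally absolutely continuous with

$$I=\int_{\{g>0\}}\frac{|g'|^2}{g}<\infty. \tag{2.3}$$

All three conditions hold in the setting of (1.3).

The variable $\varepsilon_{nh}$ is almost surely finite. Indeed, $0<g(X_i)<\infty$ almost surely, and a bounded pdf $p$ with a finite first moment, such as $g^{nh}$, has $p\log p$ integrable because $p\log p\ge-|x|p-e^{-|x|}$.

**Main Theorem.** *Assume (2.1)–(2.3). For every deterministic sequence $h=h_n\to0$,*

$$\varepsilon_{nh}=O\Big(h^2+\Big(\frac{\log n}{nh}\Big)^{M/(M+1)}\Big)\quad\text{almost surely.} \tag{2.4}$$

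*In particular, if $M>\kappa>2$ and $h\asymp n^{-\kappa/(3\kappa+2)}$, then*

$$\varepsilon_{nh}=O\big(n^{-2\kappa/(3\kappa+2)}\big)=o(n^{-1/2})\quad\text{almost surely.} \tag{2.5}$$

Thus (1.3) holds even with $s=0$. The theorem rests on one lemma for each tail, both valid for all $n\ge1$ and $h>0$.

**Lemma 1.** *Assume (2.1). Let $w:\mathbb R\to[0,1]$ be integrable, and let $z=Kh^{-1}\int w$. Then*

$$\mathbb E\Big[e^{n\varepsilon_{nh}}\prod_{i=1}^n w(X_i)\Big]\le(en)^{z+1}.$$

**Lemma 2.** *Assume (2.1) and (2.3). Then*

$$\mathbb E\big[e^{-n\varepsilon_{nh}}\big]\le\exp(\pi\sigma I\,nh^2).$$

*Proof of the Main Theorem:* Let

$$L=\frac{\log(en)}{n},\qquad \tau=(L/h)^{M/(M+1)},\qquad w(x)=\exp(-\tau|x|^M).$$

By Markov's inequality, the random variable in each lemma exceeds $n^2$ times the stated bound with probability at most $n^{-2}$. Take logarithms and apply the Borel–Cantelli lemma. Almost surely, for all large $n$,

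$$-\pi\sigma Ih^2-2L\;\le\;\varepsilon_{nh}\;\le\;\frac{\tau}{n}\sum_{i=1}^n|X_i|^M+(z+3)L. \tag{2.6}$$

With $c=\int e^{-|x|^M}dx$ we have $\int w=c\,\tau^{-1/M}$, so $zL=cK\tau$. Also $L\le\tau$ once $h\le1$, since $L\le 1$. By the strong law of large numbers, the first term on the right of (2.6) is $O(\tau)$ almost surely. This proves (2.4).

For the window parameter in (2.5), $(nh)^{-\kappa/(\kappa+1)}\asymp h^2$. Since $M/(M+1)>\kappa/(\kappa+1)$, it follows that $\tau=o(h^2)$. Finally, $2\kappa/(3\kappa+2)>\frac12$ because $\kappa>2$. Q.E.D.

## III. ADDING THE OBSERVATIONS ONE AT A TIME

*Proof of Lemma 1:* Let $b=K/h$, $S_0=0$, and $S_i(x)=\sum_{j\le i}k_h(x-X_j)$. By convexity, $t\log t-s\log s\le(t-s)(1+\log t)$ for $t>0$, $s\ge0$. Since $S_{i-1}\le S_i\le b+S_{i-1}$, we obtain at every point $x$

$$S_i\log S_i-S_{i-1}\log S_{i-1}\le k_h(x-X_i)\,\{1+\log(b+S_{i-1})\}.$$

Sum over $i\le n$, integrate over $x$, and apply Jensen's inequality with each pdf $k_h(\cdot-X_i)$. As $S_n=ng^{nh}$, the result is

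$$nH(g^{nh})+n\log n\le n+\sum_{i=1}^n\log P_i(X_i), \tag{3.1}$$

where

$$P_i(y)=b+\int k_h(x-y)\,S_{i-1}(x)\,dx.$$

Consequently,

$$e^{n\varepsilon_{nh}}\prod_{i=1}^nw(X_i)\le\Big(\frac en\Big)^n\prod_{i=1}^n\frac{w(X_i)P_i(X_i)}{g(X_i)}. \tag{3.2}$$

The function $P_i$ depends only on $X_1,\dots,X_{i-1}$. Given these variables, the $i$th factor in the last product has expected value at most

$$\int wP_i\le b\int w+\int S_{i-1}=z+i-1.$$

Integrating out $X_n,X_{n-1},\dots,X_1$ in this order bounds the expected value of (3.2) by

$$\Big(\frac en\Big)^n\prod_{i=1}^n(z+i-1)\le\Big(\frac en\Big)^n n!\,\prod_{i=1}^n\Big(1+\frac zi\Big)\le en\,(en)^z.$$

The last step uses $n!\le en(n/e)^n$ and $\sum_{i\le n}1/i\le\log(en)$. Q.E.D.

## IV. COMPARISON WITH A FIXED DENSITY

Let $u=\sqrt g$. Under (2.3), $u$ is locally absolutely continuous and $\int|u'|^2=I/4$. This standard fact follows by writing the increments of $\sqrt{g+\delta}$ as integrals and letting $\delta\downarrow0$ by dominated convergence, since $g'=0$ almost everywhere on $\{g=0\}$.

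With $*$ denoting convolution, define

$$W(x)=\int\frac{|u'(x-ht)|^2}{1+t^2}\,dt,\qquad q=k_h*g+2\sigma h^2W. \tag{4.1}$$

Since $u$ is not constant, $0<W\le I/(4h)$. So $q$ is positive and bounded. Also $\int W=\pi I/4$, whence

$$A\overset{\text{def}}{=}\int q=1+\tfrac\pi2\,\sigma Ih^2. \tag{4.2}$$

*Proof of Lemma 2:* We first show that

$$k_h*(g^2)\le q^2. \tag{4.3}$$

Fix $x$, put $a=u(x)$ and $V=u(x-hY)-u(x)$, and let $\|\cdot\|$ be the $L^2$ norm with respect to the distribution of $Y$. By the Cauchy–Schwarz inequality with weight $1+t^2$,

$$V^2=h^2\Big(\int_0^Yu'(x-ht)\,dt\Big)^2\le h^2\,|Y+Y^3/3|\,W(x),$$

so $\|V^2\|\le\sigma h^2W(x)$. Write $(a+V)^2=a(a+2V)+V^2$, and note that

$$a\,\|a+2V\|\le\tfrac12\big\{a^2+\mathbb E(a+2V)^2\big\}=\mathbb E(a+V)^2+\mathbb EV^2.$$

The triangle inequality and $\mathbb EV^2\le\|V^2\|$ now give

$$\|(a+V)^2\|\le\mathbb E(a+V)^2+2\,\|V^2\|. \tag{4.4}$$

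Because $(a+V)^2=g(x-hY)$, the left side equals $\{k_h*(g^2)(x)\}^{1/2}$ and the right side is at most $q(x)$. This proves (4.3).

Next let

$$R(y)=g(y)\int\frac{k_h(x-y)}{q(x)}\,dx.$$

By (4.3),

$$\mathbb E\,R(X_1)=\int\frac{k_h*(g^2)}{q}\le A.$$

In particular, $R(X_i)<\infty$ almost surely. As $q$ is bounded, $\log q$ is then integrable against each $k_h(\cdot-X_i)$. We may therefore split $-\varepsilon_{nh}$ as follows and apply Jensen's inequality to each integral:

$$\begin{aligned}
-\varepsilon_{nh}&=\int g^{nh}\log\frac q{g^{nh}}+\frac1n\sum_{i=1}^n\int k_h(x-X_i)\log\frac{g(X_i)}{q(x)}\,dx\\
&\le\log A+\frac1n\sum_{i=1}^n\log R(X_i).
\end{aligned}$$

By independence and (4.2),

$$\mathbb E\big[e^{-n\varepsilon_{nh}}\big]\le A^{2n}\le\exp(\pi\sigma I\,nh^2).$$

This is the lemma. Q.E.D.

## V. CONCLUDING REMARKS

The two assumptions on $g$ play separate roles. The upper bound in (2.6) uses no smoothness, and the lower bound uses no moment of $g$.

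Under (2.1)–(2.3) with $M>2$, the bound (2.4) is $o(n^{-1/2})$ for $h\asymp n^{-\beta}$ whenever $\frac14<\beta<\frac{M-1}{2M}$. The variance of $\log g(X_1)$ is then automatically finite. Indeed, $\sup g\le\int|g'|\le\sqrt I$, so $g\log^2g$ is bounded by a multiple of $\sqrt g$, and $\int\sqrt g\le\{\pi\,\mathbb E(1+X_1^2)\}^{1/2}$. For these window parameters, therefore,

$$\sqrt n\,\{H(g^{nh})-H(g)\}\to_d N\big(0,\operatorname{Var}[\log g(X_1)]\big).$$

For the double exponential kernel, the bound (2.5) also holds uniformly over $h$ between two fixed positive multiples of $n^{-\kappa/(3\kappa+2)}$. This follows from the monotonicity observed in [9, Lemma 1]. For $\lambda>h$, Fourier transforms show that $k_\lambda$ is the convolution of $k_h$ with the probability measure $(h/\lambda)^2\delta_0+\{1-(h/\lambda)^2\}k_\lambda(x)\,dx$. By Jensen's inequality, $\varepsilon_{nh}$ is nonincreasing in $h$, so it suffices to apply (2.5) at the two endpoints.

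We have not treated the resubstitution estimator or the multivariate extension, which are also discussed in [9]. Uniform-in-bandwidth consistency of related kernel estimators is studied by Bouzebda and Elhattab [8].

## REFERENCES

[1] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, vol. 66, 2020. arXiv:1904.02291.

[2] S. Arimoto, "Information measures and capacity of order $\alpha$ for discrete memoryless channels," in *Topics in Information Theory*. Amsterdam: North-Holland, 1977, pp. 41–52.

[3] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

[4] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford Univ., 1985.

[5] J. Beirlant, E. J. Dudewicz, L. Györfi, and E. C. van der Meulen, "Nonparametric entropy estimation: An overview," *Int. J. Math. Stat. Sci.*, vol. 6, pp. 17–39, 1997.

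[6] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019. arXiv:1606.00304.

[7] D. Blackwell and J. B. MacQueen, "Ferguson distributions via Pólya urn schemes," *Ann. Statist.*, vol. 1, pp. 353–355, 1973.

[8] S. Bouzebda and I. Elhattab, "Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy," *Electron. J. Statist.*, vol. 5, pp. 440–459, 2011.

[9] P. P. B. Eggermont and V. N. LaRiccia, "Best asymptotic normality of the kernel density entropy estimator for smooth densities," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1321–1326, 1999.

[10] F. R. Guo and T. S. Richardson, "Chernoff-type concentration of empirical probabilities in relative entropy," *IEEE Trans. Inform. Theory*, vol. 67, 2021. arXiv:2003.08614.

[11] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020. arXiv:1711.02141.

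[12] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[13] B. Ya. Levit, "Asymptotically efficient estimation of nonlinear functionals," *Probl. Inform. Transm.*, vol. 14, pp. 204–209, 1978.

[14] T. Manole and A. Ramdas, "Martingale methods for sequential estimation of convex functionals and divergences," *IEEE Trans. Inform. Theory*, vol. 69, 2023. arXiv:2103.09267.
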